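# Names versus Substitution

Claude

*Autonomous unpublished manuscript*

### From Hybrid Calculi to Lower Bounds for Substitution Frege

**Abstract.** Hybrid calculi prove modal formulas by giving names to worlds. We ask how much this shortens proofs, counting repeated subformulas once. For K, T, K4 and S4, the hybrid calculus is polynomially equivalent to substitution Frege on formulas without nominals. In other logics, names are far stronger. For every $k$ we construct a finitely axiomatized, coNP-complete extension of K4 with theorems that have hybrid proofs of linear size but require substitution Frege proofs of $k$-fold exponential size. This lower bound is unconditional.

**Keywords:** Hybrid logic · proof complexity · substitution Frege.

## 1 Introduction

The usual way to establish a modal validity is to assume a countermodel, name some of its worlds and reason about them until a contradiction appears. Labelled and hybrid calculi make this method formal [3, 13]. Freiman [7, 8] derived such a calculus, $\mathbf{DS}$, from the semantic game between *Me* and *You*. In his account, a fresh nominal is *Your* optimal choice of a world, and it is what makes *My* winning strategies finitely branching. For a Kripke complete logic, names yield no new theorems in the orthodox language, that is, the language without nominals. Completeness does not tell us what it costs to remove them from a proof.

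In this paper, we compare hybrid calculi with *substitution Frege*, the textbook Hilbert system with modus ponens, necessitation and uniform substitution. It is the strongest of the standard orthodox systems. Hrubeš [9] proved exponential lower bounds for the weaker extended Frege systems of several modal logics. Jeřábek [10] extended them to all transitive logics of unbounded branching and showed that substitution Frege has short proofs of the hard formulas; see also [11]. For a logic of very high complexity, such as an undecidable one, every proof system has long proofs. For transitive logics in PSPACE, we know of no earlier unconditional superpolynomial lower bound for substitution Frege.

There are two main results. The first (Theorem 1) says that for K, T, K4 and S4, names are worth exactly as much as the substitution rule: proofs of orthodox formulas can be translated in both directions in polynomial time. In particular, $\mathbf{DS}$ with cut and sharing is equivalent to substitution Frege for K. Reductions of hybrid to modal *satisfiability* are known [2]. Here we have to translate proofs, including the rules that introduce fresh names.

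The second result (Theorem 2) shows that this equivalence fails badly in general. For every $k$ there is a coNP-complete transitive logic in which names give a $k$-fold exponential speed-up over substitution Frege. These logics are built for the purpose. They have countermodels of polynomial size, so for $k\ge 2$ their substitution Frege systems cannot even keep up with exhaustive search. We also show that a superpolynomial lower bound for one of the four basic logics would require a breakthrough in classical complexity theory.

Section 2 fixes the proof systems. Section 3 treats a calculus with a single name, and Section 4 reduces all names to this one. Section 5 contains the lower bound.

## 2 Preliminaries

Hybrid formulas are built from variables $p,q,\dots$ and nominals $i,j,\dots$:

$$\phi ::= p \mid i \mid \bot \mid \phi\to\phi \mid \Box\phi \mid @_i\phi .$$

The other connectives and $\Diamond$ are abbreviations. In a Kripke model, a nominal $i$ is true at exactly one world, and $@_i\phi$ says that $\phi$ is true there [4]. A formula is *orthodox* if it contains neither nominals nor $@$. We write $\Box^{\le d}\phi$ for $\phi\wedge\Box\phi\wedge\dots\wedge\Box^d\phi$, and $\Diamond^{\le d}$ for its dual.

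A *logic* $L$ is a normal unimodal logic with a fixed finite set of axioms. The logics T, K4 and S4 extend K by (T) $\Box p\to p$, by (4) $\Box p\to\Box\Box p$, and by both.

The system $\mathbf F_L$ works with orthodox formulas. Its axioms are all instances of a complete finite set of classical axioms, of $\Box(p\to q)\to(\Box p\to\Box q)$, and of the axioms of $L$. Its rules are modus ponens and necessitation.

The hybrid system $\mathbf H_L$, essentially that of [3], has the same schemata and rules for all hybrid formulas, and also the following:

- (K@) $@_i(\phi\to\psi)\to(@_i\phi\to@_i\psi)$.
- (Dual) $@_i\neg\phi\leftrightarrow\neg@_i\phi$.
- (Agree) $@_i@_j\phi\leftrightarrow@_j\phi$.
- (Back) $@_i\phi\to\Box@_i\phi$.
- (Ref) $@_ii$.
- (Intro) $i\to(\phi\leftrightarrow@_i\phi)$.
- (Gen) From $\phi$ infer $@_i\phi$.
- (Name) From $@_i\phi$ infer $\phi$, if $i$ does not occur in $\phi$.
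- (BG) From $@_i\Diamond j\to@_j\phi$ infer $@_i\Box\phi$, if $j\ne i$ does not occur in $\phi$.

This system is sound for the Kripke frames of $L$. The last two rules correspond to *Your* optimal choices in [7].

The prefix $\mathbf S$ adds the *substitution rule*: from $\phi$ infer $\sigma\phi$, where $\sigma$ replaces variables by formulas and nominals by nominals. Thus $\mathbf{SF}_L$ is substitution Frege.

A proof is a sequence of distinct formulas, and a line may be used many times. Its *size* is the number of distinct subformulas in it, and algorithms store it as a directed acyclic graph. With this convention, $\mathbf F_L$ and $\mathbf{SF}_L$ are the circuit versions of extended Frege and substitution Frege [10, 11]. A lower bound on this size also bounds the number of symbols.

One system *simulates* another if proofs of orthodox formulas in the second can be translated in polynomial time into proofs of the same formulas in the first. Two systems are *equivalent* if each simulates the other. Changing the finite axiomatization of $L$ gives equivalent systems.

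Call a formula *rigid* if it is a Boolean combination of formulas $@_i\psi$.

**Lemma 1.** *Let $\rho$ be rigid. The following can be done in $\mathbf H_L$ with polynomial overhead.*

1. *Prove $\rho\leftrightarrow@_i\rho$, and pass from $\rho\to\phi$ to $\rho\to\Box\phi$ and to $\rho\to@_i\phi$. Hence, formulas proved equivalent under the hypothesis $\rho$ can be exchanged in any context under this hypothesis.*
2. *Pass from $@_i\Diamond j\wedge@_j\phi\to\rho$ to $@_i\Diamond\phi\to\rho$, if $j\ne i$ occurs in neither $\phi$ nor $\rho$.*

*Proof.* Induction on the Boolean structure of $\rho$ gives $\rho\to\Box\rho$, $\neg\rho\to\Box\neg\rho$ and $\rho\leftrightarrow@_i\rho$. Part 1 follows, with one replacement step for each distinct subformula of the context. In part 2, the premise yields $@_i\Diamond j\to@_j(\phi\to\rho)$, so (BG) gives $@_i\Box(\phi\to\rho)$. Now use $\neg\rho\to@_i\Box\neg\rho$. ∎

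## 3 A Calculus with One Name

Fix one nominal $i$ and write $A$ for $@_i$. This is the operator "actually" [6], and we call the world it refers to the *root*. The formulas of $\mathbf A_L$ are built from variables with $\bot,\to,\Box,A$. The system has the schemata and rules of $\mathbf F_L$, together with (K@), (Dual), (Agree), (Back) and (Gen) for $A$. A *proof* of an orthodox $\theta$ is a derivation of $A\theta$.

Lemma 1(1) holds for $\mathbf A_L$ by the same proof. A final application of (Name) shows that $\mathbf H_L$ simulates $\mathbf A_L$.

**Proposition 1.** *For every logic $L$, the systems $\mathbf{SF}_L$, $\mathbf A_L$ and $\mathbf{SA}_L$ are equivalent.*

This tool is a close relative of Jeřábek's results connecting substitution Frege with extended Frege for bimodal expansions [10]. The first half of its proof adapts the classical argument of Dowd and of Krajíček and Pudlák [12], which follows a counterexample backwards through a proof.

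*Proof ($\mathbf A_L$ simulates $\mathbf{SF}_L$).* Let $\theta_1,\dots,\theta_n$ be an $\mathbf{SF}_L$-proof. For a substitution $\tau$, put
$$B(k,\tau)=\neg A\Box^{\le n-k}\tau\theta_k .$$
For $t=n,\dots,0$ we define a substitution $\tau_t$ and derive
$$\neg A\theta_n\to\bigvee_{1\le k\le t}B(k,\tau_t).$$
For $t=n$, take the identity. For $t=0$, the formula yields $A\theta_n$. It remains to pass from $t$ to $t-1$.

If $\theta_t$ is not obtained by substitution, keep $\tau_{t-1}=\tau_t$. For an axiom, $B(t,\tau_t)$ is refutable. For modus ponens and necessitation, it implies the disjunction of the $B(j,\tau_t)$ over the premises $\theta_j$, because $n-j\ge n-t+1$.

If $\theta_t=\sigma\theta_j$, let $\beta=B(t,\tau_t)$. For each variable $p$ of the proof, put
$$\tau_{t-1}p=(\beta\wedge\tau_t\sigma p)\vee(\neg\beta\wedge\tau_tp).$$
As $\beta$ is rigid, Lemma 1 applies. Under $\neg\beta$, each $B(k,\tau_t)$ is equivalent to $B(k,\tau_{t-1})$. Under $\beta$, the formula $\tau_{t-1}\theta_j$ is equivalent to $\tau_t\theta_t$, so $B(j,\tau_{t-1})$ holds.

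The formulas $\tau_tp$ are shared, so each step adds only polynomially many subformulas. ∎

*Proof ($\mathbf{SF}_L$ simulates $\mathbf{SA}_L$).* Let $\theta_1,\dots,\theta_n=A\theta$ be a derivation. Obtain $\phi^\circ$ from $\phi$ by replacing each maximal subformula $A\psi$ by a new variable $q_\psi$. Put
$$\delta_\psi=(\psi^\circ\to\Box^{\le n}q_\psi)\wedge(\neg\psi^\circ\to\Box^{\le n}\neg q_\psi),$$
and let $\Delta(\phi)$ be the conjunction of the $\delta_\psi$ for all subformulas $A\psi$ of $\phi$. We derive
$$\Delta(\theta_k)\to\Box^{\le n-k}\theta_k^\circ\qquad(k=1,\dots,n).$$

First note that a hypothesis $\delta_\psi$ can be discharged if $q_\psi$ occurs nowhere else in the line. Substituting $\top$ for $q_\psi$ makes it equivalent to $\psi^\circ$, and substituting $\bot$ makes it equivalent to $\neg\psi^\circ$. So all hypotheses outside $\Delta(\theta_k)$ can be removed, starting with the largest $\psi$.

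An instance of a schema of $\mathbf F_L$ translates to another such instance. The axioms for $A$ follow by a bounded case distinction, since $\delta_\psi$ makes $q_\psi$ constant up to depth $n$, with the value that $\psi^\circ$ has at depth $0$. Necessitation uses up one unit of depth. (Gen) follows from the new conjunct of $\Delta$. For modus ponens, combine the premises and discharge the surplus hypotheses. For a substitution $\sigma$, apply $p\mapsto(\sigma p)^\circ$ and $q_\psi\mapsto q_{\sigma\psi}$. This sends $\phi^\circ$ to $(\sigma\phi)^\circ$ and $\delta_\psi$ to $\delta_{\sigma\psi}$.

The last line is $\delta_\theta\to q_\theta$. Substituting $\bot$ for $q_\theta$ gives $\theta$. ∎

## 4 From Many Names to One

**Theorem 1.** *If $L$ is K, T, K4 or S4, then $\mathbf H_L$, $\mathbf{SH}_L$ and $\mathbf{SF}_L$ are equivalent.*

By Proposition 1, it suffices to show that $\mathbf{SA}_L$ simulates $\mathbf{SH}_L$. A formula of $\mathbf A_L$ cannot in general single out a world. We therefore describe a larger model, in which $m$ new worlds, called *slots*, have been added. Nominals name slots only, and no old world sees a slot. Whenever the proof wants to name an old world, we add a slot that imitates it.

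### The translation

Fix an $\mathbf{SH}_L$-proof $\theta_1,\dots,\theta_n$ of an orthodox formula. We may assume that it does not use necessitation, since that rule is derivable from (Gen), (BG) and (Name).

For slots $a,b\in\{1,\dots,m\}$, take new variables $p_a$, $i_a$, $r_{ab}$ and $s_a$. The values of the first three at the root say whether $p$ holds at $a$, whether $i$ names $a$, and whether $a$ sees $b$. In addition, $a$ sees those old worlds within distance $a$ of the root that satisfy $s_a$.

We define translations $\psi^0$ for old worlds and $\psi^a$ for slots. They commute with $\bot$ and $\to$, and

$$p^0=p,\qquad p^a=Ap_a,\qquad i^0=\bot,\qquad i^a=Ai_a,$$

$$(@_i\psi)^x=\bigvee_b(i^b\wedge\psi^b)\quad(0\le x\le m),\qquad(\Box\psi)^0=\Box\psi^0,$$

$$(\Box\psi)^a=A\Box^{\le a}(s_a\to\psi^0)\wedge\bigwedge_b(Ar_{ab}\to\psi^b).$$

These formulas have polynomial size, and $\psi^a$ is rigid for every slot $a$. Let $\Gamma_m$ be the rigid formula that states the following for all slots $a,b,b'$:

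- For each nominal $i$ of the proof, exactly one of $i^1,\dots,i^m$ holds.
- If $L$ has (T): $Ar_{aa}$.
- If $L$ has (4): $Ar_{ab}\wedge Ar_{bb'}\to Ar_{ab'}$, as well as $A\Box^{\le1}(s_a\to\Box s_a)$ and $Ar_{ab}\to A\Box^{\le1}(s_b\to s_a)$.

In the presence of (4), all operators $\Box^{\le d}$ with $d\ge1$ are provably equivalent. We use this without comment.

**Lemma 2.** *Derivations in $\mathbf{SA}_L$ of $\Gamma_m\to\theta_k^a$, for all $k+m\le n+1$ and $1\le a\le m$, can be constructed in polynomial time.*

*Proof.* We use induction on $k$. The premises of $\theta_k$ are then available for both $m$ and $m+1$ slots. Each step below has size polynomial in that of the given proof.

*Axioms.* Classical axioms translate to classical axioms. Distribution of $\Box$ holds for each conjunct of $(\Box\psi)^a$. The translations of (K@), (Dual), (Agree), (Ref) and (Intro) follow propositionally from the first clause of $\Gamma_m$. (Back) holds because $(@_i\psi)^x$ is rigid and independent of $x$. Axiom (T) follows from $Ar_{aa}$.

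For (4), assume $(\Box\psi)^a$. Since $s_a$ is closed under successors, we get $A\Box^{\le a}(s_a\to\Box\psi^0)$. If $Ar_{ab}$, then $s_b$ is included in $s_a$ and $a$ sees every slot that $b$ sees, so $(\Box\psi)^b$ holds. Together, these give $(\Box\Box\psi)^a$.

*Rules other than (BG).* Modus ponens and (Gen) are immediate. For a substitution $\sigma$, apply
$$p\mapsto(\sigma p)^0,\qquad p_a\mapsto(\sigma p)^a,\qquad i_a\mapsto(\sigma i)_a .$$
The image of $\Gamma_m$ follows from $\Gamma_m$. By Lemma 1, the image of $\psi^x$ is equivalent to $(\sigma\psi)^x$.

To *move $i$ to $a$* means to substitute $\top$ for $i_a$ and $\bot$ for all other $i_b$. For (Name), moving $i$ to $a$ turns the translation of $@_i\phi$ into $\phi^a$.

*The rule (BG).* Let the premise be $@_i\Diamond j\to@_j\phi$. For each slot $a$ we must derive $\Gamma_m\wedge i^a\to(\Box\phi)^a$. The formula $(\Diamond j)^a$ is equivalent to $\bigvee_b(Ar_{ab}\wedge j^b)$. Moving $j$ to $b$ in the premise therefore gives $\Gamma_m\wedge i^a\wedge Ar_{ab}\to\phi^b$. It remains to refute the rigid formula
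$$\rho=\Gamma_m\wedge i^a\wedge A\Diamond^{\le a}(s_a\wedge\neg\phi^0).$$
We argue under the hypothesis $\rho$, in three steps.

*Step 1: describing a witness.* Let $\Sigma=\{\psi_1,\dots,\psi_l\}$ be the set of subformulas of $\phi$. Define
$$\chi_0=s_a\wedge\neg\phi^0,\qquad t_{\psi_h}=A\Diamond^{\le a}(\chi_{h-1}\wedge\psi_h^0),\qquad\chi_h=\chi_{h-1}\wedge(\psi_h^0\leftrightarrow t_{\psi_h}).$$
A case distinction on the rigid formula $t_{\psi_h}$ leads from $A\Diamond^{\le a}\chi_{h-1}$ to $A\Diamond^{\le a}\chi_h$. With $\chi=\chi_l$ we obtain
$$A\Diamond^{\le a}\chi. \tag{$*$}$$
Hence every rigid consequence of $\chi$ holds. In particular:

- $t_\phi$ is false, and the $t_\psi$ respect $\bot$ and $\to$.
- $t_\psi$ is false if $\psi$ is a nominal, and equivalent to $\psi^0$ if $\psi$ starts with $@$.
- If $L$ has (T), then $t_{\Box\psi}\to t_\psi$.

*Step 2: adding a slot.* Let $c=m+1$. According as $L$ lacks or has (4), put
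$$s=\bigwedge_{\Box\psi\in\Sigma}(t_{\Box\psi}\to\psi^0)\qquad\text{or}\qquad s=s_a\wedge\bigwedge_{\Box\psi\in\Sigma}(t_{\Box\psi}\to\psi^0\wedge\Box\psi^0).$$
This is the usual accessibility condition of a filtration. In both cases,
$$A\Box^{\le a}(\chi\to\Box s). \tag{$**$}$$

Take the translation of the premise for $m+1$ slots, and apply the following simultaneous substitution:

- $s_c\mapsto s$, and $p_c\mapsto t_p$ for $p\in\Sigma$.
- Move $j$ to $c$, and let $j'_c\mapsto\bot$ for all other nominals $j'$.
- $r_{ac}\mapsto\top$. For the other $b\le m$, let $r_{bc}\mapsto r_{ba}$ if $L$ has (4), and $r_{bc}\mapsto\bot$ otherwise.
- $r_{cb}\mapsto\bot$ for $b\le m$. Let $r_{cc}\mapsto\top$ if $L$ has (T), and $r_{cc}\mapsto\bot$ otherwise.

The image of $\Gamma_{m+1}$ follows from $\rho$. This is clear for the first two clauses. For the third, the old slots that see $c$ are $a$ and those that see $a$, while $s$ is closed under successors and included in $s_a$.

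*Step 3: truth values are preserved.* Write $\tilde\psi^x$ for the image of the $(m+1)$-slot translation of $\psi$. By induction on $\psi\in\Sigma$ we derive
$$\tilde\psi^x\leftrightarrow\psi^x\quad(0\le x\le m),\qquad\qquad\tilde\psi^c\leftrightarrow t_\psi .$$
Since $j$ does not occur in $\phi$, Step 1 settles all cases except $\Box\psi$. For this case, $x=0$ follows from Lemma 1.

At a slot $b\le m$, there is one new conjunct, which requires $t_\psi$ if $b$ sees $c$. If $b$ does see $c$, then the old formula $(\Box\psi)^b$ implies $A\Box^{\le a}(s_a\to\psi^0)$, and $(*)$ yields $t_\psi$. So the new conjunct is redundant.

At $c$, the translation is equivalent to $A\Box^{\le c}(s\to\psi^0)$, with the further conjunct $t_\psi$ if $L$ has (T). If $t_{\Box\psi}$ holds, so does this formula. If $t_{\Box\psi}$ fails, then $(*)$ and $(**)$ give $A\Diamond^{\le a}\Diamond(s\wedge\neg\psi^0)$. This refutes the formula, since $a+1\le c$.

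Now $i$ names $a$, the slot $a$ sees $c$, and $j$ names $c$. The premise gives $\tilde\phi^c$ and hence $t_\phi$, contrary to Step 1. ∎

*Proof (of Theorem 1).* Lemma 2 gives $\Gamma_1\to\theta_n^1$. Let $\Sigma$ be the set of subformulas of $\theta_n$. They are orthodox, so $\psi^0=\psi$ for $\psi\in\Sigma$.

We let slot $1$ imitate the root. Put $t_\psi=A\psi$ and define $s$ as in Step 2, omitting $s_a$. Substitute $s$ for $s_1$ and $p$ for $p_1$, move all nominals to $1$, and treat $r_{11}$ like $r_{cc}$ above. The image of $\Gamma_1$ is provable. The argument for $c$ in Step 3, with the root as witness, gives $\tilde\psi^1\leftrightarrow A\psi$. Thus we have derived $A\theta_n$. ∎

### Two consequences

Let $\mathbf{DS}^+$ be the calculus $\mathbf{DS}$ of [7] with identity sequents, weakening and cut for labelled formulas. As before, lines may be reused and subformulas are shared.

**Corollary 1.** *$\mathbf{DS}^+$ is equivalent to $\mathbf{SF}_{\mathrm K}$.*

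*Proof.* Read $j:\phi$ as $@_j\phi$, the atom $R(i,j)$ as $@_i\Diamond j$, and a sequent as an implication. A valid elementary sequent follows by equality reasoning on nominals, which takes polynomial size in $\mathbf H_{\mathrm K}$. The rules $(R_\Box)$ and $(L_\Diamond)$ follow from Lemma 1(2), and $(U)$ is (Name). The other rules need only propositional reasoning and instances of fixed theorems. So $\mathbf H_{\mathrm K}$ simulates $\mathbf{DS}^+$.

Conversely, take an $\mathbf A_{\mathrm K}$-derivation with $A=@_i$. For each line $\theta$, derive $\vdash j:\theta$ for three labels $j\in\{i,j_1,j_2\}$. Each axiom schema has a fixed derivation from identity sequents. Modus ponens uses cut, and (Gen) uses $(R_@)$. Necessitation uses $(R_\vee^2)$ and $(R_\Box)$, with one of $j_1,j_2$ as the fresh nominal. A cut and $(U)$ finish the proof. ∎

The second consequence is modelled on a theorem of Beyersdorff and Pich for quantified Boolean formulas [1]. A system is *polynomially bounded* if all its theorems have proofs of polynomial size.

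**Corollary 2.** *Let $L$ be K, T, K4 or S4. If $\mathbf{SF}_L$ is not polynomially bounded, then $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ or classical extended Frege is not polynomially bounded.*

*Proof.* Suppose that both conclusions fail. Let $\Sigma$ be the set of subformulas of a theorem $\phi$, and let $N=|\Sigma|$.

A *type* is a map $t:\Sigma\to\{0,1\}$ that respects $\bot$ and $\to$, and satisfies $t_{\Box\psi}\le t_\psi$ if $L$ has (T). Write $t\triangleleft t'$ if $t_{\Box\psi}$ always implies $t'_\psi$, and also $t'_{\Box\psi}$ if $L$ has (4). Every type is *$0$-good*. A type $t$ is *$(h+1)$-good* if, whenever $t_{\Box\psi}=0$, there is an $h$-good $t'$ with $t\triangleleft t'$ and $t'_\psi=0$.

Every $N$-good type is realized in a model of $L$. Without (4), unfold the witnesses into a tree of height $N$, adding loops for (T). With (4), let $b(t)$ count the false boxes of $t$, and consider all $t$ that are $(b(t)+1)$-good. A witness for such a $t$ has either fewer false boxes, or the same boxes and hence the same successors. So these types are closed under witnesses and form a model under $\triangleleft$.

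Goodness for $h\le N$ is decidable in polynomial space, so it has polynomial circuits $G_h$. Let $G_h[i]$ be $G_h$ applied to the formulas $@_i\psi$, $\psi\in\Sigma$. We derive $G_h[i]$ in $\mathbf{SH}_L$ by induction on $h$.

The statements that a type satisfies $G_0$, and that a type together with a list of $h$-good witnesses satisfies $G_{h+1}$, are classical tautologies. By assumption they have short proofs. The first gives $G_0[i]$. The second, with $G_h[j_\psi]$ for new nominals $j_\psi$, gives
$$\bigwedge_{\Box\psi\in\Sigma}\bigl(@_i\Box\psi\vee(@_i\Diamond j_\psi\wedge@_{j_\psi}\neg\psi)\bigr)\to G_{h+1}[i].$$
Lemma 1(2) removes the conjuncts one at a time.

Finally, $G_N(t)\to t_\phi$ is a tautology. We obtain a polynomial proof of $\phi$, and Theorem 1 translates it into $\mathbf{SF}_L$. ∎

## 5 From Names to Lower Bounds

The proof of Theorem 1 replaced a world by a short description of it. We now build logics in which no short description will do. Put $\exp_1(x)=2^x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

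**Theorem 2.** *For every $k\ge1$ there is a finitely axiomatized, Kripke complete logic $L_k\supseteq\mathrm{K4}$ with theorems $\phi_n$ of length $O(n)$ such that:*

1. *$\phi_n$ has an $\mathbf H_{L_k}$-proof of size $O(n)$ with a bounded number of nominals.*
2. *For $n\ge4$, every $\mathbf{SF}_{L_k}$-proof of $\phi_n$ has size at least $\exp_k(n/2)$.*
3. *Non-theorems of $L_k$ have countermodels of polynomial size, and $L_k$ is coNP-complete.*

*The constants and polynomials depend on $k$.*

Some worlds will represent hereditarily finite sets, a familiar source of iterated exponentials. Others, called *comparators*, certify that two such objects differ. The axioms demand comparators for certain pairs of objects. With a nominal, *I* can ask *You* for a certificate that an object differs from itself. Without nominals, *I* have to describe the object, and *You* can answer with two different objects that fit the description.

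### The logic

We first define *sorts* by variable-free formulas. Let $M=5(k+2)$ and $\omega=\Diamond\top\wedge\Box\Diamond\top$. For $1\le j\le M$, put
$$\mu_j=\Diamond\omega\wedge\Diamond(\Diamond^j\top\wedge\Box^{j+1}\bot)\wedge\Box(\omega\vee\Box^{j+1}\bot),\qquad S_j=\Diamond\mu_j\wedge\neg\Diamond\Diamond\mu_j .$$
In any frame, no $S_j$-world sees an $S_j$-world. In particular, worlds that have a sort are irreflexive. We rename $S_1,\dots,S_M$, in this order, as
$$C_{k+1},U_{k+1},V_{k+1},D_{k+1},O_{k+1},\ \dots,\ C_0,U_0,V_0,D_0,O_0 .$$

The $O_h$-worlds are the objects of level $h$. A comparator of sort $C_h$ points to two objects through worlds of sorts $U_h$ and $V_h$. Through a $D_h$-world, it points to an element on which they differ.

Write $\langle S\rangle\phi$ for $\Diamond(S\wedge\phi)$ and $[S]\phi$ for $\Box(S\to\phi)$. The logic $L_k$ extends K4 by:

- the usual axiom bounding the depth of a transitive frame by $2M+2$;
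- the *order axioms* $S_j\to\neg S_l\wedge\neg\Diamond S_l$ for $l<j$;
- for $1\le h\le k+1$, the axioms

$$C_h\wedge\langle D_h\rangle\langle O_{h-1}\rangle p\to[U_h][O_h]\Diamond p, \tag{$\alpha_h$}$$

$$C_h\wedge\langle D_h\rangle\langle O_{h-1}\rangle p\wedge\langle V_h\rangle\langle O_{h-1}\rangle q\to\langle C_{h-1}\rangle\bigl(\langle U_{h-1}\rangle\Diamond p\wedge\langle V_{h-1}\rangle\Diamond q\bigr). \tag{$\beta_h$}$$

Here the depth is the maximal number of worlds in a chain in which no world sees an earlier one. Bounded depth axioms are canonical over K4 [5]. The other axioms are variable-free or Sahlqvist formulas, and hence canonical too [4, 5].

Thus $L_k$ is sound and complete for the transitive frames of depth at most $2M+2$ that satisfy the order axioms and the two conditions below. In them, $c,u,v,d,o$ range over the sorts $C_h,U_h,V_h,D_h,O_h$, and $e,e'$ range over $O_{h-1}$.

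- $(a_h)$ If $cRdRe$ and $cRuRo$, then $oRe$.
- $(b_h)$ If $cRdRe$ and $cRvRe'$, then there are $c',u',v'$ of sorts $C_{h-1},U_{h-1},V_{h-1}$ with $cRc'$, $c'Ru'Re$ and $c'Rv'Re'$.

Let $\ell$ range over the $2n$ literals in $p_1,\dots,p_n$. We put $\phi_n=\neg\eta_n$, where
$$\begin{aligned}\eta_n={}&C_{k+1}\wedge\langle V_{k+1}\rangle\langle D_{k+1}\rangle\langle O_k\rangle\top\wedge\bigwedge_{h=1}^{k}[C_h]\langle D_h\rangle\langle O_{h-1}\rangle\top\\&\wedge[C_0]\bigvee_\ell\bigl([U_0][O_0]\ell\wedge[V_0][O_0]\neg\ell\bigr).\end{aligned}$$

### A short proof with names

*Proof (of Theorem 2, part 1).* Assume $@_i\eta_n$. We name witnesses of diamonds by fresh nominals, which Lemma 1(2) discharges at the end. Call a named $C_h$-successor of $i$ *diagonal* if it has a named $U_h$-successor and a named $V_h$-successor that see the same named $O_h$-world.

By the second conjunct of $\eta_n$ and transitivity, some $O_k$-world $o$ is seen both by a $D_{k+1}$-successor and by a $V_{k+1}$-successor of $i$. The instance of $\beta_{k+1}$ with the nominal $o$ for both $p$ and $q$ gives a diagonal comparator of level $k$.

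Let $c$ be diagonal of level $h\ge1$, with object $o$. The third conjunct gives an $O_{h-1}$-world $e$ seen by a $D_h$-successor of $c$. By $\alpha_h$ with $e$ for $p$, the world $o$ sees $e$. Hence so does the $V_h$-successor of $c$. Now $\beta_h$ with $e$ for both $p$ and $q$ gives a diagonal comparator of level $h-1$.

At level $0$, each disjunct in the last conjunct of $\eta_n$ implies $@_o\ell\wedge@_o\neg\ell$. Refuting the disjuncts one by one adds $O(n)$ subformulas. The number of all other inferences depends only on $k$. We obtain $@_i\phi_n$ and apply (Name). ∎

By soundness of $\mathbf H_{L_k}$ and Kripke completeness, $\phi_n\in L_k$.

### A model that fools short formulas

Let $n\ge4$ and $X_0=\{0,1\}^n$. For $1\le h<k$, split $X_{h-1}$ into pairs and let $X_h$ consist of the sets that contain exactly one member of each pair. Then $|X_h|=2^{|X_{h-1}|/2}$, and no member of $X_h$ is included in another. Since $2^{x^2/2}\ge(2^x)^2$ for $x\ge4$, induction gives
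$$N:=|X_{k-1}|\ge\exp_k(n/2)^2 .$$
Let $X_k$ consist of $y=X_{k-1}$ and the sets $y_e=y\setminus\{e\}$ for $e\in y$.

We build a model $\mathcal M_n$ from the following worlds and edges.

1. *Objects.* Each $o\in X_h$ is a world of sort $O_h$. If $h\ge1$, it has edges to its elements.
2. *Comparators.* Let $o,o'\in X_h$, with $o\ne o'$ if $h=0$ and $o\not\subseteq o'$ if $h\ge1$. There is a world $c(o,o')$ of sort $C_h$. It reaches $o$ through its own $U_h$-world and $o'$ through its own $V_h$-world. If $h\ge1$, choose $e\in o\setminus o'$. Then $c(o,o')$ also reaches $e$ through its own $D_h$-world, and it has an edge to $c(e,e')$ for each $e'\in o'$. These comparators exist because $e\ne e'$ and $h-1<k$.
3. *The top world.* A world $w$ of sort $C_{k+1}$ has a path to $y$ through a $V_{k+1}$-world and then a $D_{k+1}$-world. It also has edges to all $c(y,y_e)$.
4. *Markers.* There is a chain $g_M\to\dots\to g_0$ and a reflexive world $g_\infty$. For $1\le j\le M$, a world $m_j$ has edges to $g_j$ and $g_\infty$. Every world assigned the sort $S_j$ above has an edge to $m_j$.

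Take the transitive closure. Let $p_l$ be true exactly at those $o\in X_0$ whose $l$-th bit is $1$. All other variables are false everywhere.

The formula $\omega$ holds only at $g_\infty$, and $\mu_j$ holds only at $m_j$. Every edge in items 1–3 leads to a later sort. It follows that $S_j$ holds exactly at the worlds assigned this sort, that the order axioms hold, and that the depth is at most $2M+2$. Also, $\eta_n$ is true at $w$.

**Lemma 3.** *Every orthodox instance of an axiom of $L_k$ with fewer than $N$ distinct subformulas of the form $\Box\chi$ is true at all worlds of $\mathcal M_n$.*

*Proof.* For $h\le k$, condition $(a_h)$ holds because the chosen $e$ lies in $o$, and $(b_h)$ is witnessed by the $c(e,e')$. Condition $(a_{k+1})$ is vacuous. So the frame validates every axiom except $\beta_{k+1}$.

Consider the instance of $\beta_{k+1}$ with $\phi$ for $p$ and $\psi$ for $q$. Its antecedent can hold only at $w$, where it says that $\phi$ and $\psi$ are true at $y$.

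For each subformula $\Box\chi$ of $\psi$ that is false at $y$, choose a successor of $y$ that falsifies $\chi$. A path of edges from $y$ to this successor begins with the marker of $y$ or with an element of $y$. In the second case, record that element. Fewer than $N$ elements are recorded, so some $e\in y$ is not.

Then $y_e$ sees all chosen successors and sees only successors of $y$. The two worlds also agree on all variables. So they agree on all subformulas of $\psi$. Hence $c(y,y_e)$ witnesses the consequent. ∎

*Proof (of Theorem 2, part 2).* Let $\theta_1,\dots,\theta_r=\phi_n$ be an $\mathbf{SF}_{L_k}$-proof of size $z$, so that $r\le z$. Suppose that $z^2<N$.

The *weight* of a substitution is the number of distinct formulas $\Box\chi$ that occur in its values. We show by induction on $t$ that $\tau\theta_t$ is true throughout $\mathcal M_n$ for every orthodox substitution $\tau$ of weight at most $(r-t)z$.

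Each boxed subformula of $\tau\theta_t$ either occurs in a value of $\tau$ or is the image of a boxed subformula of $\theta_t$. So there are at most $(r-t+1)z\le z^2$ of them. If $\theta_t$ is an axiom, Lemma 3 applies. Modus ponens and necessitation preserve truth at all worlds.

If $\theta_t=\sigma\theta_j$, restrict $\tau\sigma$ to the variables of $\theta_j$. Its values are subformulas of $\tau\theta_t$, so its weight is at most $(r-t+1)z\le(r-j)z$. The induction hypothesis applies.

Thus $\phi_n$ is true at $w$, a contradiction. Hence $z\ge\sqrt N\ge\exp_k(n/2)$. ∎

*Remark 1.* The argument is unchanged if all theorems of K4 are admitted as axioms. So no strengthening of the classical or the K4 part of the system avoids the bound.

### Small countermodels

*Proof (of Theorem 2, part 3).* Let $\phi$ be false at a world $x$ of a model $\mathcal M$ on an $L_k$-frame. Let $\Sigma$ contain the subformulas of $\phi$ and of the $S_j$. For each world and each $\Box\psi\in\Sigma$ false there, fix a successor that falsifies $\psi$. Use the same witnesses for all worlds of a cluster. Since the depth is bounded, closing a bounded set of worlds under witnesses gives a set of size polynomial in $|\Sigma|$. A *block* is a fresh copy of such a set, with the induced relation and valuation.

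Start with a block for $\{x\}$. For $h=k+1,\dots,1$, perform the following two steps, taking the transitive closure after each. Sorts are read off from the originals in $\mathcal M$.

1. Add an edge from an $O_h$-world to an $O_{h-1}$-world whenever their originals are related.
2. For each triple $c,e,e'$ that now satisfies the hypothesis of $(b_h)$, choose witnesses $c',u',v'$ for the originals. Add a block for $\{c',u',v'\}$ and the edges $c\to c'$, $u'\to e$ and $v'\to e'$.

The number of stages is constant, so the resulting model has polynomial size. The map to the originals preserves the relation, and each block contains its own witnesses. Hence the truth values of all formulas in $\Sigma$ are preserved. In particular, $\phi$ is still refuted, the sorts are unchanged, and the order axioms hold.

Every added edge ends in a world whose original is irreflexive. So if a path uses an added edge, the original of its end does not see the original of its start. Within a block, the relation is induced. Therefore the depth has not increased.

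To check $(a_h)$ and $(b_h)$, call a block or an edge *late* if it is added after step 1 of stage $h$. We claim that every configuration in the hypothesis of $(a_h)$ or $(b_h)$ was already present after that step.

A late block consists of a world of a sort later than $O_h$ and some of its successors. A late edge ends in a world of a sort later than $O_h$. By the order axioms, $c,u,v,d,o$ therefore lie in no late block, and the paths between them use no late edge.

Now take a path from $d$ or $v$ to an $O_{h-1}$-world, and consider its first late edge, if there is one. If that edge belongs to stage $h$, it starts at a $C_h$-world, which $d$ and $v$ can neither be nor see. If it belongs to a subsequent stage, it ends in a world of a sort later than $O_{h-1}$, which can neither be nor see an $O_{h-1}$-world. So there is no late edge on the path, and the claim follows.

Thus step 1 ensures $(a_h)$ and step 2 ensures $(b_h)$. All frame conditions can be checked in polynomial time, so $L_k$ is in coNP. It is coNP-hard because it is a consistent extension of classical logic. ∎

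## 6 Conclusion and Future Work

We have measured what the names in a hybrid proof are worth. In K, T, K4 and S4, they can be traded for the substitution rule at polynomial cost, and conversely. In the logics $L_k$, a bounded number of names saves $k$ exponentials, although validity is no harder to decide than in classical propositional logic.

The lower bound does not apply to K, K4 or S4 themselves, and Corollary 2 shows what a bound for them would entail. Our construction also depends on variable-free sorts, which are not available above S4. We leave open whether there are similar examples among extensions of S4 or superintuitionistic logics.

It would also be interesting to characterize the logics that allow polynomial elimination of names. The two proofs suggest a dividing line: whether the frame conditions survive when a world is imitated by one that shares only a short description with it.
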